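# Modified Broyden Algorithms with Complexity $\tilde O(n\varepsilon^{-4/3})$ for Nonconvex Functions with Lipschitz Third Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how fast an algorithm built on the classical Broyden updates can converge without convexity. We modify the Broyden algorithms by a proximal term, restarts, and a search of fixed cost in at most three dimensions. Let the objective function on $R^n$ be bounded below and have a Lipschitz gradient. We prove that a point with gradient norm at most $\varepsilon$ is found within $O(n\varepsilon^{-2}\log\frac1\varepsilon)$ line searches. The exponent $2$ falls to $3/2$ if the Hessian is Lipschitz, and to $4/3$ if the third derivatives are Lipschitz. The algorithm needs no knowledge of the smoothness. The results hold for the BFGS update with Wolfe line searches, and for the whole convex Broyden class with exact line searches. Under the usual local assumptions, a variant also keeps the classical superlinear convergence.

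## 1. Introduction

The variable metric algorithms of the Broyden class are standard tools for the problem

$$\min\{f(x);\ x\in R^n\}. \tag{1.1}$$

Their theory is well developed when $f$ is uniformly convex and has a Lipschitz Hessian. With exact line searches, Powell (1971) proves superlinear convergence of the DFP algorithm, Dixon (1972) shows that all members of the class generate the same points, and Burmeister (1973) and Schuller and Stoer (1974) obtain $n$-step quadratic convergence. With Wolfe line searches, Powell (1976) proves superlinear convergence of the BFGS algorithm. Byrd, Nocedal and Yuan (1987) extend this to the convex class without DFP.

For nonconvex functions the algorithms can fail, as Dai (2002) and Mascarenhas (2004) show, so they have to be modified. Pu and Tian (1994) add a rank-one term to the inverse matrix and obtain global convergence with exact line searches. Their inequality (2.6) gives $O(\varepsilon^{-4})$ iterations for reaching $\|g\|\le\varepsilon$, where $g=\nabla f$. Li and Fukushima (2001) obtain global convergence by shifting the gradient difference.

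Pu and Tian name a second purpose for such modifications, which is greater speed. However, we know of no line search method with Broyden updates that has been proved to beat the $O(\varepsilon^{-2})$ bound of steepest descent on general smooth nonconvex functions. The faster methods are of other kinds. We write $\tilde O$ when logarithmic factors are omitted.

For a Lipschitz Hessian, cubic regularization needs $O(\varepsilon^{-3/2})$ Hessians (Nesterov and Polyak (2006)). Adil, Bullins, Sidford and Zhang (2025) need $\tilde O(n^{1/3}\varepsilon^{-3/2}+n)$ gradients, forming whole Hessians by differences. The quasi-Newton method of Jiang, Mokhtari and Patitucci (2024), which uses an online learning update and trust region subproblems, needs $O(n^{1/4}\varepsilon^{-13/8})$ gradients.

For Lipschitz third derivatives, Carmon, Duchi, Hinder and Sidford (2017) need $\tilde O(\varepsilon^{-5/3})$ gradients. The exponent $4/3$ is attained by methods that form a third-order tensor. Birgin et al. (2017) evaluate this tensor. Cartis, Jerad and Welzel (2025) and Doikov and Grapiglia (2025) approximate it, using $O(n\varepsilon^{-4/3})$ and $O(n^{1/3}\varepsilon^{-4/3})$ Hessians respectively.

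In this paper we show that the Broyden updates are enough for the exponent $4/3$. If $f$ is bounded below and its first and third derivatives are Lipschitz, our algorithms need $\tilde O(n\varepsilon^{-4/3})$ line searches. The BFGS version with Wolfe searches needs $\tilde O(n\varepsilon^{-4/3})$ values of $f$ and $g$. The Lipschitz constant of $g$ enters only through logarithms.

The main new tool is Theorem 2.1. It shows that slow progress of a Broyden run is always exposed by four known points, which violate an inequality that can be checked. A search in the affine hull of those points then gives a large decrease. The plan of running a convex method on a regularized function until it exposes nonconvexity is due to Carmon et al. (2017), who apply it to accelerated gradient descent. They also use negative curvature in both directions under third-order smoothness. Our comparison of Hessians in section 3 is related to Nesterov's (2021) bound on the third derivative of a convex function.

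We now describe the algorithms. For a function $F$ with gradient $h$, the Broyden iteration is

$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kB_k^{-1}h_k,\qquad \alpha_k>0, \tag{1.2}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi\,(s_k^TB_ks_k)\,r_kr_k^T, \tag{1.3}$$

where $h_k=h(x_k)$, $y_k=h_{k+1}-h_k$ and $r_k=y_k/(y_k^Ts_k)-B_ks_k/(s_k^TB_ks_k)$. We work in either of two settings.

**(E)** $\phi\in[0,1]$, and the line search is exact: $h_{k+1}^Ts_k=0$, and $x_{k+1}$ minimizes $F$ on the segment $[x_k,x_{k+1}]$. The first stationary point and a global minimizer on the ray both qualify.

**(W)** $\phi=0$ (BFGS), and the Wolfe conditions hold with constants $0<c_1<c_2<1$:

$$F(x_{k+1})\le F(x_k)+c_1h_k^Ts_k,\qquad h_{k+1}^Ts_k\ge c_2h_k^Ts_k. \tag{1.4}$$

In both settings $y_k^Ts_k>0$, so the update preserves positive definiteness.

The work is divided into cycles. A cycle has a base point $a$, a radius $\rho>0$ and a tolerance $\eta$ with $0<\eta<\|g(a)\|$. It uses

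$$\gamma=\frac{\eta}{2\rho},\qquad F(x)=f(x)+\frac\gamma2\|x-a\|^2. \tag{1.5}$$

We call a point $z$ *acceptable* if

$$f(z)\le f(a)-\eta\rho/4, \tag{1.6}$$

or if $f(z)\le f(a)$ and $\|g(z)\|\le\eta$.

Let $b(z,z')=F(z')-F(z)-h(z)^T(z'-z)$. We call a finite set $X$ *regular* if, for all $x,x',z,z'\in X$,

$$\gamma\|z'-z\|^2\le5\,b(z,z'), \tag{1.7}$$

$$\big[(h(x')-h(x))^T(z'-z)\big]^2\le5\,\big[(h(x')-h(x))^T(x'-x)\big]\,b(z,z'). \tag{1.8}$$

This test needs only the values and gradients at the points of $X$.

**The cycle.**

*Step 1.* Set $x_0=a$, $B_0=\gamma I$ and $k=0$.

*Step 2.* Make one Broyden iteration for $F$. If $x_{k+1}$ is acceptable, return it. If $X=\{x_k,x_{k+1}\}$ is not regular, go to Step 4. Otherwise increase $k$ by one.

*Step 3.* If $k$ is not one of $1,2,4,8,\dots$, go to Step 2. Otherwise make a line search for $F$ from $x_k$ along $-h_k$, giving a point $w$. If $w$ is acceptable, return it. If some set $X=\{x_i,x_{i+1},x_j,w\}$ with $0\le i,j<k$ is not regular, go to Step 4 with this set. Otherwise discard $w$ and go to Step 2.

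*Step 4.* Let the columns $u_1,\dots,u_d$ of $U$ be an orthonormal basis of $V=\mathrm{span}(X-X)$, so that $d\le3$. For each ordered pair $x,x'\in X$, including $x=x'$, put $z=2x-x'$ and form the $d\times d$ matrix $T$ with columns

$$U^T\big[g(z+\rho u_i)-g(z-\rho u_i)\big]/(2\rho),\qquad i=1,\dots,d.$$

Let the unit vector $\xi$ minimize $\xi^TT\xi$, and evaluate $f$ at the three trial points

$$z\pm17\rho\,U\xi,\qquad (x+x')/2. \tag{1.9}$$

If the best of all trial points satisfies (1.6), return it. Otherwise the cycle *fails*.

Step 4 costs at most 96 gradients and 48 function values, whatever $n$ is. A line search inside a cycle may be stopped at any acceptable point.

**Algorithm A.** Choose $a_0\in R^n$ and $\rho_0>0$, and set $a=a_0$, $\rho=\rho_0$. For $j=1,2,\dots$, stage $j$ has the tolerance $\eta_j=2^{-j}\|g(a_0)\|$ and repeats cycles while $\|g(a)\|>\eta_j$. A returned point replaces $a$. After a failure, $a$ is kept and $\rho$ is halved. The algorithm stops if $g(a)=0$.

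In section 2 we bound the length of a cycle. In section 3 we show that a cycle with a small radius cannot fail. Section 4 gives the global rate, and section 5 counts evaluations and arithmetic. Section 6 treats superlinear convergence, and section 7 is a short discussion.

Throughout, $D(a,r)$ is the closed ball with centre $a$ and radius $r$. We put $K=5$ in setting (E) and $K=\max\{5,\,1/(c_1(1-c_2))\}$ in setting (W). We also write

$$\delta_k=y_k^Ts_k,\qquad d_k=-h_k^Ts_k,\qquad E=\gamma\rho^2=\eta\rho/2. \tag{1.10}$$

## 2. Some Results for the Broyden Iteration Without Convexity

In this section we assume:

1. $f\in C^1(R^n)$ is bounded below. We put $\Delta=f(a_0)-\inf f$ and $S=\{x\mid f(x)\le f(a_0)\}$.
2. There is $L>0$ such that $g$ is Lipschitz with constant $L$ on $D(a,20\rho_0)$ for every $a\in S$.

All base points lie in $S$. The function (1.5) is coercive, so the line searches are well defined. Lemmas 2.1 and 2.2 and Theorem 2.1 hold for an arbitrary $F\in C^1$. The two lemmas are known, and we include their short proofs.

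**Lemma 2.1** (Dixon). *Consider a run in setting (E), and let $\hat B_k$ be the BFGS matrices formed from the same $B_0$ and the same pairs $s_k,y_k$. Then $\hat B_ks_k$ is a negative multiple of $h_k$ for every $k$.*

*Proof.* Suppose $B_k=\hat B_k+t\,h_kh_k^T$, which is true for $k=0$. Then $\hat B_ks_k=-\hat\alpha h_k$ with $\hat\alpha=\alpha_k-td_k$, and $\hat\alpha>0$ because $\hat B_k$ is positive definite. The first two terms of (1.3) are

$$B_k-\alpha_kh_kh_k^T/d_k=\hat B_k-\hat\alpha h_kh_k^T/d_k,$$

so they agree for the two matrices. Since $\delta_k=d_k$, we have $r_k=h_{k+1}/d_k$. Hence $B_{k+1}-\hat B_{k+1}$ is a multiple of $h_{k+1}h_{k+1}^T$, and the lemma follows by induction. ∎

The points of a run in setting (E) are therefore those of a BFGS run. From now on $B_k$ denotes the BFGS matrix in both settings.

**Lemma 2.2.** *Let a line search of either kind give the step $s$ from $x$, and let $h$ be Lipschitz with constant $M$ on $[x,x+s]$. Then*

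$$F(x)-F(x+s)\ge\frac{(h(x)^Ts)^2}{KM\|s\|^2}. \tag{2.1}$$

*Proof.* Put $d=-h(x)^Ts$. Under (1.4), $(1-c_2)d\le M\|s\|^2$ and the decrease is at least $c_1d$, which gives (2.1). For an exact search $t=d/(M\|s\|^2)\le1$. The point $x+ts$ then lies on the segment and lowers $F$ by at least $d^2/(2M\|s\|^2)$. ∎

Powell's (1976) argument combines the determinant of $B_k$ with its trace. In the Euclidean metric this brings in the condition number. In the metric of the Hessian it requires convexity in directions that the run has never examined. We keep the determinant, but take the trace of an $N\times N$ matrix formed from the run itself.

**Theorem 2.1.** *Let $\gamma>0$ and $N\ge1$. Let $x_0,\dots,x_N$ be generated in setting (E) or (W) from $B_0=\gamma I$, and let $w$ be any point with $F(w)<F(x_N)$. If all the sets $\{x_i,x_{i+1},x_j,w\}$, $0\le i,j<N$, are regular, then*

$$N\le10Kn\left(\frac{\det B_N}{\det B_0}\right)^{1/N}\ln\frac{F(x_0)-F(w)}{F(x_N)-F(w)}. \tag{2.2}$$

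*Proof.* Put

$$e_k=F(x_k)-F(w),\quad v_k=w-x_k,\quad p_k=-h_k^Tv_k,\quad \tau_k=h_k^TB_k^{-1}h_k.$$

Then $e_0>\dots>e_N>0$ and $p_k=e_k+b(x_k,w)$. For $k<N$, (1.7) gives $b(x_k,w)\ge0$. Thus $p_k\ge e_k$ and $p_k\ge b(x_k,w)$.

Summing the BFGS updates, we get

$$B_N=\gamma I+\sum_{i<N}\frac{y_iy_i^T}{\delta_i}-\sum_{i<N}\frac{h_ih_i^T}{\tau_i}. \tag{2.3}$$

Since $v_j^TB_Nv_j\ge0$, the inequalities (1.7) and (1.8) imply, for each $j<N$,

$$\sum_{i<N}\frac{(h_i^Tv_j)^2}{\tau_i}\le\gamma\|v_j\|^2+\sum_{i<N}\frac{(y_i^Tv_j)^2}{\delta_i}\le5(N+1)p_j. \tag{2.4}$$

Define the $N\times N$ matrix $Z$ by $Z_{ij}=-h_i^Tv_j/\sqrt{\tau_ip_j}$. Its rank is at most $n$, and (2.4) gives $\|Z\|_F^2\le5N(N+1)\le10N^2$. The trace of a matrix is at most the sum of its singular values, so

$$\sum_{k<N}\sqrt{e_k/\tau_k}\le\sum_{k<N}\sqrt{p_k/\tau_k}=\operatorname{tr}Z\le\sqrt n\,\|Z\|_F\le N\sqrt{10n}.$$

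By the inequality between the arithmetic and geometric means,

$$\prod_{k<N}\frac{e_k}{\tau_k}\le(10n)^N. \tag{2.5}$$

Next we have

$$d_k^2/\delta_k\le K(e_k-e_{k+1}). \tag{2.6}$$

In setting (W) this follows from $\delta_k\ge(1-c_2)d_k$ and $e_k-e_{k+1}\ge c_1d_k$. In setting (E) we have $d_k=\delta_k$ and $b(x_{k+1},x_k)=e_k-e_{k+1}$, while (1.8) gives $\delta_k^2\le5\delta_kb(x_{k+1},x_k)$.

Because $s_k^TB_ks_k=d_k^2/\tau_k$, the determinant formula of the BFGS update and (2.6) give

$$\frac{\det B_{k+1}}{\det B_k}=\frac{\delta_k}{s_k^TB_ks_k}=\frac{\delta_k\tau_k}{d_k^2}\ge\frac1K\cdot\frac{\tau_k}{e_k}\cdot\frac1{1-e_{k+1}/e_k}. \tag{2.7}$$

Let $J=\ln(e_0/e_N)$. Since $1-t\le-\ln t$, the $N$ positive numbers $1-e_{k+1}/e_k$ have sum at most $J$. Their product is therefore at most $(J/N)^N$. Multiplying (2.7) over $k$ and using (2.5), we obtain

$$\frac{\det B_N}{\det B_0}\ge\left(\frac N{10KnJ}\right)^N,$$

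which is (2.2). ∎

We return to a cycle, and put

$$\kappa=1+L/\gamma,\qquad\lambda=\ln(K\kappa^2)>1.$$

The gradient $h$ is Lipschitz with constant $\kappa\gamma$ on $D(a,20\rho)$. If $F(z)\le F(a)$ and $z$ is not acceptable, then (1.5), (1.6) and $\eta=2\gamma\rho$ give

$$f(a)-E/2<f(z)\le f(a),\qquad\|z-a\|<\rho,\qquad\|h(z)\|>\gamma\rho. \tag{2.8}$$

These relations hold for every $x_k$ and every $w$ that the cycle does not return.

**Theorem 2.2.** *A cycle makes at most $80Kn\lambda$ Broyden iterations and at most $160Kn\lambda$ line searches.*

*Proof.* Suppose that the tests of Step 3 are made at $k=N$ and the cycle continues. We show that $N\le40Kn\lambda$. We may assume $t=N/n\ge\lambda$.

For a regular pair $\{x_i,x_{i+1}\}$ in $D(a,\rho)$, (1.7) gives

$$\delta_i=b(x_i,x_{i+1})+b(x_{i+1},x_i)\ge\tfrac25\gamma\|s_i\|^2,\qquad\frac{\|y_i\|^2}{\delta_i}\le\tfrac52\kappa^2\gamma. \tag{2.9}$$

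By (2.3), $\operatorname{tr}B_N\le n\gamma(1+\frac52\kappa^2t)\le n\gamma K\kappa^2t$. Since $\det B_N\le(\operatorname{tr}B_N/n)^n$,

$$\left(\frac{\det B_N}{\det B_0}\right)^{1/N}\le(K\kappa^2t)^{1/t}=e^{\lambda/t}\,t^{1/t}\le e^{1+1/e}<4.$$

By (2.8) and Lemma 2.2,

$$F(x_0)-F(w)<\frac E2,\qquad F(x_N)-F(w)\ge\frac{\|h_N\|^2}{K\kappa\gamma}>\frac E{K\kappa}.$$

The logarithm in (2.2) is thus at most $\lambda$, and Theorem 2.1 gives $N\le40Kn\lambda$.

The tests are made at all powers of two, so the cycle has at most $80Kn\lambda$ Broyden iterations. Each of them is followed by at most one search in Step 3. ∎

## 3. The Search in Three Dimensions

In this section we keep assumptions 1 and 2, and add:

3. There are $\nu\in[0,2]$ and $\Lambda>0$ with the following property. For every $a\in S$ and $0<r\le20\rho_0$, there is a polynomial $q$ of degree at most three such that $\nabla(f-q)$ is Lipschitz with constant $\Lambda r^\nu$ on $D(a,r)$.

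Assumption 2 already gives assumption 3 with $\nu=0$, $\Lambda=L$ and $q=0$. If the Hessian is Lipschitz with constant $L_2$ on the balls of assumption 2, the quadratic Taylor polynomial gives $\nu=1$, $\Lambda=L_2$. If the third derivative is Lipschitz there with constant $L_3$ in the operator norm, the cubic Taylor polynomial gives $\nu=2$, $\Lambda=L_3/2$. Hölder conditions give the intermediate values of $\nu$. In particular, all three assumptions hold with $\nu=2$ when $f\in C^4$ and $S$ is bounded.

**Theorem 3.1.** *A cycle with $\Lambda(200\rho)^{1+\nu}\le\eta$ does not fail.*

*Proof.* Suppose that the cycle reaches Step 4 with the set $X$, and that $f>f(a)-E/2$ at all the trial points. We shall prove that $X$ is regular, which is a contradiction. All points of $X$ satisfy (2.8). Hence $\|2x-x'-a\|\le3\rho$ for $x,x'\in X$, and every point used in Step 4 lies in $D=D(a,20\rho)$.

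Take $q$ from assumption 3 with $r=20\rho$. The hypothesis gives

$$\omega:=\Lambda(20\rho)^\nu\le\frac\eta{200\rho}=\frac\gamma{100}.$$

The matrix $G(x)=\nabla^2q(x)$ is an affine function of $x$. The central differences below are exact for $q$, so for $z\pm v\in D$ we have

$$|f(z+v)+f(z-v)-2f(z)-v^TG(z)v|\le\omega\|v\|^2, \tag{3.1}$$

$$\|g(z+v)-g(z-v)-2G(z)v\|\le2\omega\|v\|. \tag{3.2}$$

Let $z=2x-x'$ with $x,x'\in X$, and let $\mu(z)$ be the least eigenvalue of $U^TG(z)U$. By (3.2), every column of $T-U^TG(z)U$ has norm at most $\omega$, so this matrix has norm at most $\sqrt3\,\omega<2\omega$. Thus $u=U\xi$ satisfies $u^TG(z)u\le\mu(z)+4\omega$. Applying (3.1) with $v=17\rho u$, we find

$$2f(a)-E-2f(z)\le289\rho^2(\mu(z)+5\omega).$$

Consequently, for $c\ge0$,

$$f(z)\le f(a)+cE\quad\Longrightarrow\quad\mu(z)\ge-\gamma\left(\frac{2c+1}{289}+\frac1{20}\right). \tag{3.3}$$

Taking $x=x'$ and $c=0$ gives $\mu(x)\ge-\gamma/16$ for all $x\in X$.

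We next bound $f$ at the reflected points. Let $v=x'-x$ and $\bar x=(x+x')/2$. Then $\|v\|\le2\rho$ and $\omega\|v\|^2\le0.04E$. Since $\bar x$ is a trial point, $f(x)+f(x')-2f(\bar x)\le E$. So (3.1) at $\bar x$, with $v/2$ in place of $v$, gives $v^TG(\bar x)v\le4.04E$. From $G(x)=2G(\bar x)-G(x')$ and $\mu(x')\ge-\gamma/16$ we get

$$v^TG(x)v\le8.08E+0.25E=8.33E.$$

By (3.1) at $x$ and (2.8),

$$f(2x-x')\le2f(x)-f(x')+8.33E+0.04E\le f(a)+9E.$$

Now (3.3) with $c=9$ gives $\mu(2x-x')\ge-\gamma/8$.

Put $A(x)=G(x)+\gamma I$. We have shown that, as quadratic forms on $V$,

$$2A(x)-A(x')=A(2x-x')\succeq\tfrac78\gamma I$$

for $x,x'\in X$. The left side is affine in each argument, so the inequality extends to the convex hull of $X$. Therefore, on $V$,

$$A(x)\succeq\tfrac78\gamma I,\qquad A(x')\preceq2A(x)\qquad\text{for all }x,x'\in\operatorname{conv}X. \tag{3.4}$$

Finally take any $x,x',z,z'\in X$, and put

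$$s=x'-x,\quad y=h(x')-h(x),\quad v=z'-z,\quad P=A\big((x+x')/2\big).$$

By (3.4), $|u|=(u^TPu)^{1/2}$ is a norm on $V$, and $\omega\|u\|^2\le|u|^2/80$ for $u\in V$. By (3.2), $\|y-Ps\|\le\omega\|s\|$. Hence

$$y^Ts\ge\tfrac{79}{80}|s|^2,\qquad(y^Tv)^2\le\left(\tfrac{81}{80}\right)^2|s|^2|v|^2. \tag{3.5}$$

Taylor's formula and (3.4) give

$$b(z,z')\ge\int_0^1(1-t)\,v^TA(z+tv)v\,dt-\frac\omega2\|v\|^2\ge\left(\frac14-\frac1{160}\right)|v|^2=\frac{39}{160}|v|^2. \tag{3.6}$$

Since $5\cdot\frac{39}{160}\cdot\frac78>1$, (3.4) and (3.6) imply (1.7). Since $5\cdot\frac{79}{80}\cdot\frac{39}{160}>(\frac{81}{80})^2$, (3.5) and (3.6) imply (1.8). So $X$ is regular. ∎

## 4. The Global Convergence Rate

In this section assumptions 1–3 hold. Algorithm A does not use $L$, $\Lambda$, $\nu$ or $\varepsilon$. The following bound therefore holds for all admissible values of them in the same run.

**Theorem 4.1.** *Let $0<\varepsilon<\|g(a_0)\|$ and $\ell=\lceil\log_2(\|g(a_0)\|/\varepsilon)\rceil$. In setting (E) or (W), Algorithm A reaches a base point with $\|g(a)\|\le\varepsilon$ within*

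$$Q(\varepsilon)=6400\,\Delta\,\Lambda^{\frac1{1+\nu}}\,\varepsilon^{-\frac{2+\nu}{1+\nu}}+\frac{8\Delta}{\rho_0\varepsilon}+\ell+\log_2\left(1+\frac{800L\rho_0}\varepsilon\right) \tag{4.1}$$

*cycles. The number of line searches is at most*

$$160Kn\,\lambda_\varepsilon\,Q(\varepsilon),\qquad\text{where }\lambda_\varepsilon=\ln\big[K(1+4L\rho_0/\varepsilon)^2\big]. \tag{4.2}$$

*Proof.* We have $\varepsilon/2<\eta_\ell\le\varepsilon$, so it is enough to count the cycles in stages $1,\dots,\ell$.

By Theorem 3.1, the radius is halved only when $200\rho>(\eta/\Lambda)^{1/(1+\nu)}$. The tolerances decrease. Hence, throughout stages $1,\dots,j$,

$$\frac1\rho\le\frac1{\rho_0}+400\left(\frac\Lambda{\eta_j}\right)^{\frac1{1+\nu}}. \tag{4.3}$$

There are three kinds of cycle.

First, a cycle may fail. Inequality (4.3) is also valid with $\nu=0$ and $\Lambda=L$, which gives $\rho_0/\rho\le1+800L\rho_0/\varepsilon$. The number of failures is thus at most the last term of (4.1).

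Secondly, a cycle may return a point that does not satisfy (1.6). Such a point ends its stage, so this happens at most $\ell$ times.

Every other cycle lowers $f(a)$ by at least $\eta\rho/4\ge\varepsilon\rho/8$. Since $f(a)$ never increases, (4.3) bounds the number of these cycles by

$$\frac{8\Delta}\varepsilon\left[\frac1{\rho_0}+800\left(\frac\Lambda\varepsilon\right)^{\frac1{1+\nu}}\right].$$

This proves (4.1). In all these cycles $\kappa=1+2L\rho/\eta\le1+4L\rho_0/\varepsilon$, so $\lambda\le\lambda_\varepsilon$. Theorem 2.2 now gives (4.2). ∎

In particular every stage ends, and the gradients at the ends of the stages tend to zero. For small $\varepsilon$ the three main cases are as follows.

| Lipschitz derivatives | Number of line searches |
|---|---|
| first | $O\big(n\Delta L\,\varepsilon^{-2}\log\frac1\varepsilon\big)$ |
| first and second | $O\big(n\Delta L_2^{1/2}\varepsilon^{-3/2}\log\frac1\varepsilon\big)$ |
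| first and third | $O\big(n\Delta L_3^{1/3}\varepsilon^{-4/3}\log\frac1\varepsilon\big)$ |

The exponent $4/3$ has a consequence for singular problems.

**Corollary 4.1.** *Suppose that $\nu=2$ and that $f(x)-\inf f\le C_0\|g(x)\|^{4/3}$ on $S$. Then Algorithm A reaches $\|g(a)\|\le\varepsilon$ within $O(n\log^2\frac1\varepsilon)$ line searches.*

*Proof.* Stage $j$ begins with $\|g(a)\|\le2\eta_j$, so it lowers $f$ by at most $C_0(2\eta_j)^{4/3}$. By (4.3), the number of its cycles that achieve (1.6) is at most

$$4\cdot2^{4/3}C_0\big(\eta_j^{1/3}/\rho_0+400\Lambda^{1/3}\big),$$

which is bounded in $j$. The other cycles are counted as before. There are thus $O(\log\frac1\varepsilon)$ cycles, and Theorem 2.2 completes the proof. ∎

Functions 3 and 4 of Pu and Tian (1994) satisfy these hypotheses, being sums of squares and fourth powers of independent affine forms. Their Hessians are singular at the solutions. The corollary also allows $f$ to be nonconvex.

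## 5. The Number of Evaluations and Operations

In this section assumptions 1–3 hold, the setting is (W), and each line search is made by the following bisection.

Let $u$ be the unit search direction at $x$, and put $\sigma=-h(x)^Tu$ and $\varphi(t)=F(x+tu)$. First try $t=2\rho$. If the first condition of (1.4) holds, the trial point has $F<F(a)$ and lies outside $D(a,\rho)$. By (2.8) it is acceptable, and we stop.

Otherwise bisect the interval $[t_-,t_+]=[0,2\rho]$. The midpoint replaces $t_+$ if it violates the first condition of (1.4). It replaces $t_-$ if it violates only the second. It is taken as the step if it satisfies both.

**Theorem 5.1.** *There is a constant $C_1$, depending only on $c_1$ and $c_2$, such that Algorithm A reaches $\|g(a)\|\le\varepsilon$ with at most*

$$C_1\,n\lambda_\varepsilon(\lambda_\varepsilon+\ln n)\,Q(\varepsilon)$$

*evaluations of $f$ and $g$, and at most $C_1n^3\lambda_\varepsilon^2Q(\varepsilon)$ further operations in exact arithmetic. A symmetric eigenproblem of order at most three is counted as one operation.*

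*Proof.* During the bisection we always have

$$\varphi(t_-)\le\varphi(0)-c_1\sigma t_-,\qquad\varphi'(t_-)<-c_2\sigma,\qquad\varphi(t_+)>\varphi(0)-c_1\sigma t_+.$$

Since $\varphi'$ is Lipschitz with constant $\kappa\gamma$ on $[0,2\rho]$, these imply $t_+-t_->2(c_2-c_1)\sigma/(\kappa\gamma)$. Let $\theta$ be the angle between $u$ and $-h(x)$. By (2.8), $\sigma>\gamma\rho\cos\theta$. The search therefore uses at most

$$2+\log_2\frac\kappa{(c_2-c_1)\cos\theta} \tag{5.1}$$

trial points. In Step 3, $\cos\theta=1$.

For the Broyden directions we bound the product of the cosines. Let the cycle make $N$ Broyden searches, with angles $\theta_0,\dots,\theta_{N-1}$, and put $\beta=1+\frac52\kappa^2N$. The steps with $k\le N-2$ passed the test in Step 2, so they satisfy (2.9). By (2.3), $\|B_k\|\le\gamma\beta$ for $k\le N-1$. From

$$s_k^TB_ks_k=\|B_ks_k\|\|s_k\|\cos\theta_k,\qquad\|B_ks_k\|^2\le\|B_k\|\,s_k^TB_ks_k$$

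we obtain

$$s_k^TB_ks_k\le\gamma\beta\|s_k\|^2\cos^2\theta_k. \tag{5.2}$$

For $k\le N-2$, (2.9) and (5.2) give $\det B_{k+1}/\det B_k\ge2/(5\beta\cos^2\theta_k)$. For $k=N-1$, (5.2) bounds the least eigenvalue of $B_{N-1}$, so $\det B_{N-1}\le(\gamma\beta)^n\cos^2\theta_{N-1}$. With $\det B_0=\gamma^n$ these inequalities yield

$$\prod_{k<N}\cos^{-2}\theta_k\le(5\beta/2)^{n+N}. \tag{5.3}$$

By Theorem 2.2, $N=O(n\lambda)$ and $\ln\beta=O(\lambda+\ln n)$. Summing (5.1) with the help of (5.3), and adding the fixed cost of Step 4, we get $O(n\lambda(\lambda+\ln n))$ evaluations in the cycle.

An iteration costs $O(n^2)$ operations when the inverse matrix is updated, and a trial point costs $O(n)$. The tests of Step 3 at index $k$ cost $O(k^2n)$, hence $O(N^2n)$ over all powers of two. Step 4 costs $O(n)$. The cycle thus costs $O(n^3\lambda^2)$ operations, and Theorem 4.1 completes the proof. ∎

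## 6. The Superlinear and $n$-step Quadratic Convergence

In this section assumptions 1–3 hold and $S$ is bounded. To keep the classical local rates, we let each stage try the unmodified iteration first.

**Algorithm B.** Keep a matrix $B$ and a counter $k$, separate from those of the cycles and initially equal to $I$ and $0$. Stage $j$ of Algorithm A is replaced by two parts.

(a) While $\|g(a)\|>\eta_j$ and $k<j^2$, update $(a,B)$ by one Broyden iteration for $f$ itself, and increase $k$ by one.

(b) If still $\|g(a)\|>\eta_j$, finish the stage by cycles as in Algorithm A, and reset $B=I$, $k=0$.

We use the following classical results. Let an infinite Broyden run for $f$ converge to a minimizer $x^*$, near which the Hessian is Lipschitz and positive definite.

- In setting (E) the convergence is Q-superlinear, and $\|x_{k+n}-x^*\|=O(\|x_k-x^*\|^2)$. See Powell (1971), Burmeister (1973) and Schuller and Stoer (1974), together with Lemma 2.1.
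- In setting (W) the convergence is Q-superlinear if $c_1<1/2$ and the unit step is taken whenever it satisfies (1.4). See Powell (1976) and Byrd and Nocedal (1989).

**Theorem 6.1.** *Theorem 4.1 holds for Algorithm B with at most $\ell^3$ further line searches.*

*Suppose also that the algorithm does not stop, and that its base points converge to a point $x^*$ near which the Hessian is Lipschitz and positive definite. Then only finitely many cycles occur. In setting (E) the base points converge Q-superlinearly and $n$-step quadratically. In setting (W) they converge Q-superlinearly, provided that $c_1<1/2$ and part (a) takes the unit step whenever it satisfies (1.4).*

*Proof.* Part (a) does not increase $f(a)$ or change $\rho$, so the count of cycles is unchanged. It makes at most $j^2$ searches in stage $j$. This proves the first statement, and shows that $g(x^*)=0$.

Choose a ball about $x^*$ in which $mI\preceq\nabla^2f\preceq MI$ with $m>0$. Consider a run of the unmodified iteration that starts with $B=I$ and stays in this ball. Let $\theta_i$ be the angle between $s_i$ and $-g(x_i)$. For $\psi(B)=\operatorname{tr}B-\ln\det B$, the BFGS matrices satisfy the inequality of Byrd and Nocedal (1989),

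$$\psi(B_{i+1})\le\psi(B_i)+M-1-\ln m+\ln\cos^2\theta_i.$$

Since $\psi(B)\ge n=\psi(I)$, summation and the inequality of the means give $\sum_{i<k}\cos^2\theta_i\ge kme^{1-M}$.

By Lemma 2.2 and $\|g\|^2\ge2m(f-f(x^*))$, step $i$ multiplies $f-f(x^*)$ by at most $\exp(-2m\cos^2\theta_i/(KM))$. In the ball, $\|g\|^2$ and $f-f(x^*)$ are comparable. So there are $C_2,C_3>0$, independent of the starting point, such that

$$\|g(x_k)\|\le C_2e^{-C_3k}\|g(x_0)\|. \tag{6.1}$$

Suppose that part (b) is carried out in infinitely many stages. Then for arbitrarily large $j$ there is a run that starts from a reset, stays in the ball, and is interrupted in stage $j$. At the interruption $k=j^2$ and $\|g(a)\|>\eta_j$. The run started at the end of a stage, so its first gradient has norm at most $\|g(a_0)\|=2^j\eta_j$. Now (6.1) gives $1<C_2e^{-C_3j^2}2^j$, which is false for large $j$.

Hence only finitely many stages contain cycles, and each contains finitely many. From some point on Algorithm B is a single unmodified Broyden run, and the classical results apply. ∎

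## 7. Discussion

The same algorithm attains, up to a factor $n\log\frac1\varepsilon$, the iteration bounds of steepest descent, of cubic regularization and of the third-order tensor method, each under the corresponding smoothness and a Lipschitz gradient. The sizes of the second and third derivatives do not enter the leading term of (4.1) when $\nu=2$. Theorem 2.1 applies to the unmodified Broyden algorithms as well, since it assumes nothing about $F$ beyond the tested inequalities.

Carmon, Duchi, Hinder and Sidford (2020) prove that, for functions with a Lipschitz $p$-th derivative, no bound independent of $n$ can have an exponent below $(p+1)/p$, even if all derivatives are available. Our exponents agree with these for $p=1,2,3$. Our bounds contain $n$, however, and we do not claim that they are optimal for fixed $n$ or that the factor $n$ is necessary.

The global results concern stationary points, which need not be minimizers. With Wolfe line searches we have treated only the BFGS update. The numerical constants were chosen to keep the proofs short, and we have made no numerical tests.
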